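# The Capacity of Noisy Pooled Data, Attained in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In the pooled data problem, the labels of $p$ items are recovered from tests that each give a noisy observation of the label counts in a pool. Scarlett and Cevher proved a lower bound on the number of tests for general noise models and asked whether it is tight. We determine the optimal number of non-adaptive tests, including the leading constant, for every noise model under which $o(p/\log\log p)$ tests suffice. The answer is $p/C_p$, where the capacity $C_p$ is a maximum over distributions of pool sizes of a minimum over partitions of the labels. It agrees with the bound of Scarlett and Cevher for two labels, and can be strictly larger than that bound with more labels. For every $\eta>0$, we give a design with $(1+\eta)p/C_p$ tests that can be decoded in polynomial time. No additivity, smoothness, monotonicity or symmetry of the noise is assumed.

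## 1 Introduction

Suppose that each member of a large population carries one of $d$ labels, and that the population can only be examined in pools. Ideally, a test reports how many items of each label its pool contains. In practice, the counts may be blurred, quantized, partly hidden or replaced by outliers, and the damage may depend on the size of the pool. This is the noisy form of the *pooled data* problem [1, 2], which for $d=2$ is known as quantitative group testing.

Without noise, the optimal number of tests is known exactly [1, 3]. With noise, Scarlett and Cevher [1] gave a general lower bound and left matching upper bounds open. Three questions arise: how many tests are needed, how the pools should be chosen, and whether efficient decoding costs additional tests. We answer all three whenever $o(p/\log\log p)$ tests suffice.

### 1.1 Problem setup

We use the model of [1]. The number of labels $d\ge2$ and their positive proportions $\pi=(\pi_1,\dots,\pi_d)$ are fixed, with rounding left implicit. The label vector $\beta\in[d]^p$ is uniform on the set $\mathcal B(\pi)$ of vectors with these proportions. A test on a pool $X\subseteq[p]$ returns
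$$Y\sim W(\cdot\mid N),\qquad N=N(X)=\sum_{j\in X}e_{\beta_j}\in\mathbb Z^d,$$
where $e_1,\dots,e_d$ are the unit vectors. The channel $W$ is known, may depend on $p$, and is otherwise arbitrary. The $n$ pools are chosen in advance, possibly at random. Outcomes are independent given the counts.

The decoder outputs $\hat\beta\in\mathcal B(\pi)$, and
$$P_{\rm e}=\mathbb P[\hat\beta\text{ is not obtained from }\beta\text{ by permuting the names of the labels}].$$
If the proportions are distinct, this is $\mathbb P[\hat\beta\ne\beta]$. With ties, the allowance is unavoidable for general channels, as $Y=|N_1-N_2|$ with $\pi=(\frac12,\frac12)$ shows.

Decoding time counts arithmetic operations and evaluations of the likelihood $W(y\mid N)$. The decoder is given a polynomial-size description of the design, which includes a decoding schedule that does not depend on the data.

### 1.2 Contributions and comparisons to existing bounds

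Let $\pi^{(r)}$ be obtained by merging the $d-r+1$ largest entries of $\pi$, and put
$$c_0=\max_{1\le r<d}\frac{2(H(\pi)-H(\pi^{(r)}))}{d-r}.$$
The noiseless threshold is $c_0p/\log p$ [1, 3], and the decoder in [3] is an exhaustive search. Efficient noiseless schemes attain the order $p/\log p$ [2], and attain the constant for two equally frequent labels [9, 10].

Approximate message passing tolerates noise. It needs $\Theta(p)$ tests with i.i.d. designs [4, 5]. With spatial coupling it gives almost exact noiseless recovery from $o(p)$ tests [6]. Specific noise models for two labels are studied in [7], and adversarial noise in [8].

| Model | Bounds of [1, 3] | This paper (polynomial time) |
|---|---|---|
| Noiseless | $c_0p/\log p$, exhaustive search | $c_0p/\log p$ |
| Gaussian, $\mathrm{SNR}=p^c$, $0<c<1$ | at least $c_0p/(c\log p)$ | $c_0p/(c\log p)$ |
| Any channel with $C_p=\omega(\log\log p)$ | a lower bound | $p/C_p$ |

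*Table 1: Numbers of tests. Each entry in the last column is necessary up to a factor $1-o(1)$ and sufficient up to a factor $1+\eta$.*

Our contributions are as follows.

1. We give a formula for the optimal number of tests over all non-adaptive designs. It also identifies optimal pool sizes.
2. We attain it with a polynomial-time decoder. This is the main result.
3. We answer the tightness question of [1] in this regime. Their bound is always tight for $d=2$, and it can be loose for $d=4$.

The construction borrows several ideas. It uses Lindström's Möbius-function matrices [9], the likelihood recursion of polar codes [11, 12], and the staggering of universal polar codes [13]. It also uses a shift argument from spatial coupling [15], error reduction in the spirit of [16], and separate decoding of items [17]. Partitions of the labels already appear in the noiseless analysis of [3].

The new starting point is that Lindström's matrices are triangular in the same order in which a polar decoder computes likelihoods. The main obstacle is that the counts entering the channel are dependent, and an arbitrary channel has no symmetry with which to remove that dependence.

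**Notation.** Logarithms are natural. For a partition $\mathcal P$ of $[d]$ and $z\in\mathbb R^d$, let $z_{\mathcal P}$ be the vector of sums of $z$ over the parts. We write $\mathcal P\preceq\mathcal Q$ if $\mathcal Q$ refines $\mathcal P$, and $\top$ for the partition into singletons. The Hellinger metric is given by $h^2(P,Q)=1-\int\sqrt{dP\,dQ}$. Implied constants never depend on $W$.

## 2 Main results

### 2.1 Capacity and efficient decoding

For a pool of size $m$, the vector $N$ is multivariate hypergeometric. Define
$$I_m(\mathcal P)=I(N;Y\mid N_{\mathcal P}),\qquad 
C_p=\max_{\mu}\ \min_{\mathcal P\ne\top}\ \frac{\mathbb E_{m\sim\mu}\,I_m(\mathcal P)}{H(\pi)-H(\pi_{\mathcal P})},\tag{1}$$
where $\mu$ ranges over distributions on $\{0,\dots,p\}$. We always have $C_p=O(\log p)$.

**Theorem 1 (Converse).** *For any channel, non-adaptive design and decoder, $P_{\rm e}\le\delta$ implies $nC_p\ge(1-\delta-o(1))p$.*

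**Theorem 2 (Achievability in polynomial time).** *Suppose that $C_p/\log\log p\to\infty$. For every $\eta>0$, there is a non-adaptive design with*
$$n\le(1+\eta)\frac p{C_p}$$
*for large $p$, and a decoder with $P_{\rm e}\to0$ that runs in time $p^{O(1)}$. The exponent depends only on $d$, $\pi$ and $\eta$.*

The two theorems give a statement that does not involve (1).

**Corollary 1 (No computational gap).** *If some non-adaptive design with $n_0=o(p/\log\log p)$ tests and some decoder achieve $P_{\rm e}\to0$, then so do a design with $(1+\eta)n_0$ tests and a polynomial-time decoder.*

**Remark 1.** The hypothesis of Theorem 2 cannot be weakened to $C_p=\Omega(\log\log p)$. Gaussian noise of variance $p/\sqrt{\log p}$ has $C_p=\Theta(\log\log p)$, but it requires $\Omega(p\sqrt{\log p})$ tests [1, Example 3].

### 2.2 Applications

Write $n^*=p/C_p$. We use the fact that $\pi^{(r)}$ majorizes $\pi_{\mathcal P}$ for every partition with $r$ parts, and hence has the least entropy among them.

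**Example 1: Gaussian noise with outliers.** Add independent $\mathrm N(0,p\sigma^2)$ noise to each count, where $1/p\le\sigma^2\le(\log p)^{-\omega(1)}$. Then, with a fixed probability $\kappa<1$, replace the outcome by an independent sample from any given distribution. The decoder is not told which outcomes were replaced. Up to $O(1)$, the size $m=p/2$ is optimal for every $\mathcal P$, and
$$I_{p/2}(\mathcal P)=(1-\kappa)\frac{d-|\mathcal P|}{2}\log\frac1{\sigma^2}+O(1).$$
Hence
$$n^*\sim\frac{c_0\,p}{(1-\kappa)\log(1/\sigma^2)}.$$
The same calculation without noise gives $c_0p/\log p$.

**Example 2: Choosing the pool sizes.** Suppose that the assay reports the proportions $N/m$ with Gaussian errors of standard deviation $p^{-b}$, where $0<b<1$. Pools of size $p^b$ are then optimal, and $n^*\sim c_0p/(b\log p)$.

Mixtures of sizes can be essential. Let $d=3$, and let a test reveal only $N_1$ if $m\le\sqrt p$ and only $N_2$ otherwise. Every single size makes the minimum in (1) zero, whereas $C_p=\Theta(\log p)$.

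**Example 3: Tightness of the bound of [1].** Theorem 2 of [1] lets a genie reveal all but $\ell_t$ items of each label $t$, and divides the remaining entropy by the information per test. For $d=2$, revealing nothing already gives Theorem 1. That bound is therefore tight for every two-label channel covered by our Theorem 2.

Now take four equally frequent labels $(u,v)\in\{0,1\}^2$. A test reveals the number of items with $u=1$. With probability $1/2$, it also reveals the number with $v=1$. The minimum in (1) is attained by partitioning according to $u$, so
$$n^*\sim4\log2\cdot p/\log p.$$
To evaluate the bound of [1] for Bernoulli$(1/2)$ pools, call $t$ large if $\ell_t\ge p/\log^3p$.

- With at least three large labels, the entropy is at most $p\log4$ and the information is $(\frac34-o(1))\log p$.
- With two, the entropy is at most $\frac p2\log2+o(p)$ and the information is at least $(\frac14-o(1))\log p$.
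- With at most one, the entropy is $O(p/\log^2p)$ and the information is $\Omega(1)$.

That bound is thus at most $(\frac23+o(1))n^*$.

**Remark 2.** In these examples, any nontrivial renaming of the labels changes the outcome distribution of a suitable random pool by $\Omega(1)$ in mean Hellinger distance. Hence $O(\log p)$ further tests give $\hat\beta=\beta$ even when $\pi$ has ties.

## 3 Proofs

We prove both theorems here, deferring three lemmas to the supplementary material. We use three standard facts.

**(F1)** An integer variable of variance $v$ has entropy at most $\frac12\log(2\pi e(v+\frac1{12}))$. In particular, $H(N\mid N_{\mathcal P})\le\frac{d-|\mathcal P|}2\log m+O(1)$. Conversely, consider $k$ draws without replacement from an urn of size at least $2k$ whose label proportions are bounded below. By Stirling's formula, their counts have entropy at least $\frac{d-1}2\log k-O(1)$.

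**(F2)** The label sequences of $k$ draws with and without replacement from an urn of size $u$ are within $dk/u$ in total variation [18].

**(F3)** Suppose that any two output distributions of a finite channel $V$ are within $\theta$ in total variation. For an i.i.d. input law $P$ and any input law $P'$,
$$D(P'V^{\otimes T}\,\|\,PV^{\otimes T})\le\theta\,D(P'\|P).$$
This combines the Dobrushin bound on the strong data processing constant with its tensorization [19].

### 3.1 Proof of Theorem 1

Let $\mu(m)$ be the expected fraction of pools of size $m$, and let $\mathcal P$ attain the minimum in (1) for this $\mu$. Reveal to the decoder the vector $\bar\beta$ that records the part of $\mathcal P$ containing each label. Given $\bar\beta$, the vector $\beta$ is uniform on a set of log-cardinality $p(H(\pi)-H(\pi_{\mathcal P}))-O(\log p)$.

Given $\bar\beta$ and a pool, the law of its counts depends only on $N_{\mathcal P}$. Since outcomes are conditionally independent, the design $\mathbf X$ and the outcomes $\mathbf Y$ satisfy
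$$I(\beta;\mathbf Y\mid\bar\beta,\mathbf X)\le n\,\mathbb E_\mu I_m(\mathcal P)\le nC_p\big(H(\pi)-H(\pi_{\mathcal P})\big).$$
Fano's inequality for lists of size $d!$ completes the proof. ∎

### 3.2 Proof of Theorem 2

The items are decoded in small consecutive batches. Steps 1 and 2 turn the tests into noisy observations of integer linear forms in each batch, and show that these observations always permit progress. Step 3 shows that they behave like independent uses of a channel with a random code. Steps 4 and 5 decode that code, and Step 6 counts the tests.

Let $\mu$ attain the maximum in (1). The total counts are known, so testing the complement of a pool amounts to testing the pool through the channel $W(\cdot\mid p\pi-N)$. We may therefore describe every test as having size $m\le p/2$ and using one of two channels. We leave the choice of channel implicit in $m$.

Fix $\eta\in(0,\frac12)$ and a large constant $A$. Put
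$$K=\Big\lceil\frac{A\log p}{C_p}\Big\rceil,\quad g=\lfloor(1-\eta)^3KC_p\rfloor,\quad R=\lceil\log^3p\rceil,\quad B=Rg,\quad G=B^6,$$
$$\Gamma=\log^{30}p,\qquad\Lambda=\lfloor p/\Gamma^2\rfloor.$$
Thus $g=\Theta(\log p)$ and $B=\Theta(\log^4p)$. The hypothesis of the theorem says that $\log\Gamma=o(C_p)$.

The following lemmas start and finish the decoding.

**Lemma 1 (Seed).** *There is a design with $o(p/\log p)$ tests that determines a set of at least $p/(2\Gamma)$ items, called the seed, with the following property. In polynomial time, one can list $p^{O(1)}$ labelings of the seed that include the true one with probability $1-o(1)$.*

**Lemma 2 (Selection).** *Suppose that a list of $p^{O(1)}$ vectors in $\mathcal B(\pi)$ contains $\beta$. Using $o(p/\log p)$ tests chosen independently of the list, maximum likelihood selects a relabeling of $\beta$ with probability $1-o(1)$.*

We run the decoder below once for each labeling in Lemma 1, and apply Lemma 2 to the outputs that lie in $\mathcal B(\pi)$. It therefore suffices to recover $\beta$ given the true labels of the seed.

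**Step 1: The design.** Arrange the items in $T=\lfloor p/((2G+1)B)\rfloor$ *batches*, indexed by a time $\tau\in\mathbb Z$ read modulo $T$. Each batch consists of $2G+1$ *cells*, and each cell consists of $R$ *groups* of $g$ slots. Choose the arrangement so that the leftover items and the batches $-\Lambda,\dots,0$ lie in the seed. Note that $\Lambda=o(T)$.

Each cell is served by at most $B$ *lanes*, each of which is a sequence of tests. The lanes are organized into *teams*, specified in Steps 4 and 5. A team is assigned a set of groups of its cell, the same at all times.

At time $\tau$, a lane uses $G$ disjoint ordered pairs of items. Each item of batch $\tau$ in the team's groups is the first member of one pair. All other places are filled by *padding* items from batch $\tau-1$, taken from fixed slots outside the cell. There are $2GB$ such slots, so we give lanes of the same cell disjoint padding.

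Each lane independently draws $m\sim\mu$. If $m<\Gamma^3$, the lane is idle, and all its scores below are zero. Otherwise, let $L=2^\lambda$ be the largest power of two not exceeding $m/\Gamma^2$. Cut the time axis into *frames* of length $L$, with a uniformly random offset. Each frame meeting $[1,T+d\Lambda]$ has $L$ tests, indexed by the sets $x\subseteq[\lambda]$ and defined as follows.

Assign the subsets $S\subseteq[\lambda]$ to the successive times of the frame, in decreasing order of $\sum_{i\in S}2^i$. At the time $\tau$ assigned $S$, let $M_\tau=2^{|S|-1}$, or $M_\tau=1$ if $S=\emptyset$. Each pair $(j,j')$ at that time draws an independent uniform *coefficient* $a\in\{0,\dots,M_\tau-1\}$.

Let $f_{S,a}(x)$ indicate that $x\cap S$ is among the first $a$ subsets $y\subseteq S$ with $|S\setminus y|$ even, in a fixed order. Test $x$ contains $j$ if $f_{S,a}(x)=1$, and contains $j'$ otherwise. All tests of the frame also contain a common *filler*, which is a uniform set of $m-GL$ items outside the frame's pairs. Every pool thus has size exactly $m$.

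Let $N_x$ and $Y_x$ be the counts and outcome of test $x$. For the time $\tau$ assigned $S$, define the Möbius transform
$$U_\tau=\sum_{x\subseteq S}(-1)^{|S\setminus x|}N_x.$$
The transform of $f_{S,a}$ equals $a$ at $S$. It vanishes at every set not contained in $S$, and hence at all earlier times. A constant affects only the last time of the frame. At every other time, we therefore have
$$U_\tau=\sum_{j}a_je_{\beta_j}+\big(\text{a known integer combination of the }e_{\beta_i}\text{ from earlier batches}\big),\tag{2}$$
where $j$ ranges over the team's items in batch $\tau$.

**Step 2: A decoding schedule.** A *state* is a sequence of partitions $s=(s_\tau)_{\tau\in\mathbb Z}$ with $s_\tau\preceq s_{\tau-1}$ for all $\tau$, and $s_\tau=\top$ for $\tau\le0$. In state $s$, the decoder knows which part of $s_\tau$ contains each label in batch $\tau$, for all $\tau\ge-\Lambda$. By (2), it then knows $(U_\tau)_{s_\tau}$, except at the last time of a frame. Initially, $s_\tau$ has a single part for every $\tau>0$.

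Let $P(\cdot\mid y)$ be the posterior of the counts from one test of size $m$. For a frame, draw $N'_x\sim P(\cdot\mid Y_x)$ independently, and let $U'$ be the transform of $N'$. This product law only defines a score; it is not the true joint posterior. Set
$$Q(u;s)=\mathbb P\big[(U'_\tau)_{s_\tau}=(u_\tau)_{s_\tau}\text{ at all times of the frame except the last}\,\big|\,(Y_x)\big],$$
$$\imath(u;s)=\log Q(u;s)+\sum_{\tau\text{ in the frame}}(|s_\tau|-1)\log M_\tau.$$

**Lemma 3 (Computation).** *For any state $s$, the value $Q(u;s)$ can be computed in time $p^{O(d^2)}$.*

Consider states $r\preceq s$ that differ at finitely many times. Let $\imath(u;s\mid r)$ be the sum of $\imath(u;s)-\imath(u;r)$ over the frames of a lane in which they differ. Define
$$J(s\mid r)=\mathbb E\,\imath(U;s\mid r),\qquad H(s\mid r)=\sum_\tau\big(H(\pi_{s_\tau})-H(\pi_{r_\tau})\big).$$
The expectation includes $m$ and the offset. It is the same for every lane, since $\beta$ is exchangeable. It is finite because $1\ge Q(U;s)\ge\prod_xP(N_x\mid Y_x)$. Both $J$ and $H$ are additive along chains of states.

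**Lemma 4 (Progress).** *Let $s$ be a state whose last time with $s_\tau=\top$ is $t_0<T$. For large $p$, there is a state $s^*\ne s$ that agrees with $s$ after time $t_0+d\Lambda$, satisfies $s_\tau\preceq s^*_\tau\preceq s_{\tau-1}$ for all $\tau$, and obeys*
$$J(s^*\mid r)\ge(1-\eta)C_p\,H(s^*\mid r)\quad\text{whenever }s\preceq r\preceq s^*.\tag{3}$$

*Proof.* Fix a size $m\ge\Gamma^3$. For a pattern of $L$ partitions, let $\Psi$ be the mean of $\imath(U;\cdot)$ in a frame with that pattern. Write $\Psi(\mathcal P)$ when the pattern is constant. We first show that
$$\frac{\Psi(\top)-\Psi(\mathcal P)}L\ge I_m(\mathcal P)-O(\log\Gamma).\tag{4}$$

The average size of $S$ is $\lambda/2$, so
$$\frac1L\sum_\tau\log M_\tau=\frac12\log m-O(\log\Gamma).\tag{5}$$
With probability $1-e^{-\Omega(G)}$, all ordered pairs of labels occur among the pairs at a given time $\tau$. Some $d-1$ of the vectors $e_{\beta_j}-e_{\beta_{j'}}$ are then linearly independent. In that case, $U_\tau$ has entropy at least $(d-1)\log M_\tau$ given $\beta$ and the earlier coefficients. The chain rule, (5) and (F1) yield
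$$\sum_xH(N_x)-H\big((N_x)_x\big)=O(L\log\Gamma).\tag{6}$$
The left side equals the divergence of the law of $(N_x,Y_x)_x$ from the product of its $L$ marginals.

Omitting the last time leaves a common shift of all the counts undetermined. Thus
$$Q(U;\mathcal P)=\Xi\prod_xP\big((N_x)_{\mathcal P}\mid Y_x\big),\qquad
\Xi=\sum_c\prod_x\frac{P((N_x)_{\mathcal P}+c\mid Y_x)}{P((N_x)_{\mathcal P}\mid Y_x)},$$
where $c$ takes at most $(2p+1)^d$ values. Under the product of the marginals, each summand of $\Xi$ has mean at most one. The variational formula for divergence and (6) give $\mathbb E\log\Xi=O(L\log\Gamma)$.

Each $N_x$ is exactly hypergeometric, and $Q(U;\top)\ge\prod_xP(N_x\mid Y_x)$. The left side of (4) is therefore at least
$$\frac{d-|\mathcal P|}2\log m-H(N\mid N_{\mathcal P},Y)-O(\log\Gamma).$$
By (F1), this proves (4).

Now let $t_1>t_0$ be the first time such that $s$ is constant on $[t_1,t_1+\Lambda]$, and let $\mathcal P\ne\top$ be its value there. A chain of partitions has at most $d$ members, so $t_1\le t_0+d\Lambda$. Define the shifted state
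$$s^+_\tau=s_{\tau-1}\ \ (\tau\le t_1),\qquad s^+_\tau=s_\tau\ \ (\tau>t_1).$$
Averaging over the offset gives
$$\mathbb E[\imath(U;s^+\mid s)\mid m]=\frac1L\sum_{t<t_1}\Big(\Psi\big(s^+|_{(t,t+L]}\big)-\Psi\big(s|_{(t,t+L]}\big)\Big).$$
In each term, the pattern of $s^+$ equals the pattern of $s$ on the preceding window. The sum telescopes to $\Psi(\top)-\Psi(\mathcal P)$. Idle sizes have $I_m(\mathcal P)=O(\log\Gamma)$, and $H(s^+\mid s)=H(\pi)-H(\pi_{\mathcal P})$. Hence (1) and (4) give
$$J(s^+\mid s)\ge C_pH(s^+\mid s)-O(\log\Gamma)>(1-\eta)C_pH(s^+\mid s).$$

Every sequence $r$ between $s$ and $s^+$ is a state, since $r_\tau\preceq s_{\tau-1}\preceq r_{\tau-1}$. Choose $s^*$ among these sequences to maximize $J(r\mid s)-(1-\eta)C_pH(r\mid s)$. The maximum is positive, so $s^*\ne s$. Maximality and additivity give (3). ∎

Repeated use of Lemma 4 gives a deterministic schedule of at most $d(T+d\Lambda)$ *moves* $s\to s^*$, after which all labels are known. The schedule lets coarse information run ahead of fine information. This avoids the loss that polarization can cause in multiple-access channels [14].

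**Step 3: Decoupling the lanes.** Fix a move $s\to s^*$ and a cell. We analyze the move when it is supplied with the correct information in state $s$, which suffices for bounding the probability of a first error. Let $\mathcal D$ be the set of times at which $s^*\ne s$. Then $|\mathcal D|<d$, and the frames meeting $\mathcal D$ lie in an interval of length $o(T)$.

We work in a *reference model* in which the labels are i.i.d. with law $\pi$. The counts of each filler are drawn from an urn with composition $p\pi$ minus the counts of the frame's paired items. Conditioning this model on $\beta\in\mathcal B(\pi)$ gives the true model, and this event has probability at least $(p+1)^{-d}$. It thus suffices to prove failure probabilities of $p^{-\omega(1)}$ in the reference model.

Let $\xi$ denote the labels of the fixed cell at all times. Given $\xi$ and the teams' groups, the lanes of the cell are independent, because their paddings are disjoint.

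A *candidate* $b$ for a team assigns a part of $s^*_\tau$ to each of its items at each time $\tau\in\mathcal D$, consistently with what is known in state $s$. Since $s^*_\tau\preceq s_{\tau-1}$, the second term of (2) is known at level $s^*_\tau$. The decoder can therefore compute the implied values
$$u_\tau(b)=U_\tau+\sum_ja_j(e_{b_j}-e_{\beta_j})\tag{7}$$
at that level, where $b_j$ is any label in the proposed part. At other times, $u_\tau(b)=U_\tau$ at level $s_\tau$. For $s\preceq r\prec s^*$, the lane gives $b$ the *score*
$$\sigma_r(b)=\max\{0,\imath(u(b);s^*\mid r)\}\in[0,d\log p],$$
taken to be zero if it is undefined.

The *class* of a false candidate is the state $r\prec s^*$ obtained by merging, at each time, the proposed and true parts of every item.

**Lemma 5.** *Outside a set of $\xi$ of probability $p^{-\omega(1)}$, the following hold given $\xi$, for every choice of a team's groups.*

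*(i) For each $r$, the true candidate has mean score at least $(1-\eta)C_pH(s^*\mid r)-o(1)$.*

*(ii) The joint law of a lane's scores is within $2/\log^2p$ in total variation of a law under which $\mathbb E\,e^{\sigma_r(b)}\le2$ for every false candidate $b$, where $r$ is the class of $b$.*

*Proof.* The *census* of a lane at time $\tau$ is the $d\times d$ table that counts its pairs by their labels. The coefficients at each time are i.i.d., so the law of the lane's counts and outcomes depends on the labels only through its censuses.

The censuses are obtained from $\xi$ through a memoryless channel. At least $G-B$ pairs consist entirely of padding, and they contribute a multinomial table. Moving one unit between two entries changes the law of that table by $O(G^{-1/2})$ in total variation. Thus (F3) applies with $\theta=O(B/\sqrt G)=O(B^{-2})$.

Let $\phi\in[0,1]$ be a function of the censuses, and let $\mathcal E$ be an event determined by $\xi$. By (F3) and Pinsker's inequality,
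$$2\big(\mathbb E[\phi\mid\mathcal E]-\mathbb E\phi\big)^2\le\theta\log\frac1{\mathbb P[\mathcal E]}.$$
Applying this to the two deviation events gives
$$\mathbb P\Big[\big|\mathbb E[\phi\mid\xi]-\mathbb E\phi\big|>\log^{-2}p\Big]\le e^{-\Omega(\log^4p)}.\tag{8}$$
This permits a union bound over the $2^R$ choices of groups.

For (i), the mean score in the true model is at least $J(s^*\mid r)$. The frames meeting $\mathcal D$ involve $O(G\Lambda)$ paired items. By (F2), passing to the reference model changes the mean by $O(G\Lambda\log p/p)=o(1)$. Now use (3), and apply (8) to the mean of $\sigma_r/(d\log p)$ given the censuses.

For (ii), fix the labels, $m$ and the offset. Let $\mathbf N$ be the counts in the frames meeting $\mathcal D$. Let $\zeta$ be the mutual information between $\mathbf N$ and the coefficients of *all* pairs at the times in $\mathcal D$. It depends on the labels only through the censuses.

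For independent variables $Z_1,\dots,Z_L$, any variable $V$ and any index set $D$, we have $I(Z_D;V)\le\sum_{i\in D}I(Z_i;V\mid Z_{<i})$. Apply this in each frame, with $Z_i$ the coefficients at its $i$th time, and average over the offset and the i.i.d. labels. The counts of a frame have entropy at most $Ld\log(p+1)$, so the chain rule gives
$$\mathbb E\zeta\le|\mathcal D|\,d\log(p+1).$$

Except with probability $e^{-\Omega(G)}$, all census entries at the times in $\mathcal D$ are at least $\pi_{\min}^2G/2$. We can then find $k=\lfloor\pi_{\min}^2G/(2B)\rfloor$ disjoint sets of pairs with the same times and labels as the pairs holding the team's items. By symmetry, the coefficients of each set have the same mutual information with $\mathbf N$. By independence, these informations sum to at most $\zeta$. The team's coefficients therefore have information at most $\zeta/k$ with $\mathbf N$.

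Put $\psi=\min\{1,\sqrt{\zeta/k}\}$, or $\psi=1$ if a census entry is too small. By Pinsker's inequality, replacing the coefficients in (7) by fresh independent ones changes their joint law with the counts and outcomes by at most $\psi$. We have $\mathbb E\psi\le\log^{-2}p$, so (8) gives $\mathbb E[\psi\mid\xi]\le2\log^{-2}p$.

Finally, use fresh coefficients, and let $b$ have class $r$. Then $u(b)$ agrees with $U$ at level $r$. At time $\tau$, a spanning forest of the mergers supplies $|s^*_\tau|-|r_\tau|$ linearly independent vectors in (7). Hence $u(b)$ takes any given value at level $s^*$ with probability at most
$$\prod_{\tau\in\mathcal D}M_\tau^{-(|s^*_\tau|-|r_\tau|)}.$$
In each frame, the probabilities $Q(\cdot;s^*)$ of the distinct values sum to at most $Q(U;r)$. It follows that $\mathbb E\,e^{\imath(u(b);s^*\mid r)}\le1$, and so $\mathbb E\,e^{\sigma_r(b)}\le2$. ∎

**Step 4: Decoding most groups.** Fix $\xi$ as in Lemma 5. A team of $K'=O(K)$ lanes, with $K'\ge K$, *accepts* a candidate $b$ if
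$$\sum_{\text{lanes}}\sigma_r(b)\ge(1-\eta)^2K'C_pH(s^*\mid r)\quad\text{for all }s\preceq r\prec s^*.$$
There are $O(1)$ such states $r$. Each has $H(s^*\mid r)\ge\Delta$, for a constant $\Delta>0$ depending only on $\pi$.

The variance of a score is at most $d\log p$ times its mean. By Lemma 5(i) and Chebyshev's inequality, the truth is rejected with probability $O(1/A)$, where the implied constant depends only on $d,\pi,\eta$.

Consider a fixed list with $n_r$ false candidates of class $r$. By Lemma 5(ii) and Markov's inequality, one of them is accepted with probability at most
$$\frac{2K'}{\log^2p}+\sum_rn_r\,2^{K'}\exp\big(-(1-\eta)^2K'C_pH(s^*\mid r)\big).\tag{9}$$

Give each group its own team of $K$ lanes. This team lists the candidates whose frequencies are within $g^{-1/4}$ of $\pi_{s^*_\tau}$ at each time in $\mathcal D$. There are at most $d^{dg}=p^{O(1)}$ of them. A candidate of class $r$ agrees with the truth at level $r$, so the method of types gives
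$$n_r\le\exp\big(gH(s^*\mid r)+o(g)\big).$$
By the choice of $g$, and because $C_p\to\infty$, the bound (9) is $o(1)$.

Let $\epsilon\le5\cdot10^{-5}$ be a positive constant. For large $A$, a team whose list contains the truth accepts it, and nothing else, with probability at least $1-\epsilon$. If a team does not accept exactly one candidate, it outputs an arbitrary one.

The truth is on the list for all but $\epsilon R$ groups, except on a set of $\xi$ of probability $e^{-\Omega(R)}$. The teams are conditionally independent. Hence at most $3\epsilon R$ groups are decoded wrongly, except with probability $p^{-\omega(1)}$.

**Step 5: Removing the remaining errors.** We use one stage for each value $E=3\epsilon R,\ 3\epsilon R/2,\dots$ that is at least one. The stage reduces the number of wrong groups from at most $E$ to at most $E/2$.

The stage has $q=\lceil c_1(E+\log^2p)\rceil$ new teams, where $c_1$ is a large absolute constant. Each team is assigned each group independently with probability $\vartheta=1/(100E)$. Each has $K'=c_2K$ lanes, where $c_2=\lceil2d\log d/\Delta\rceil$.

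A team lists the current estimate on its groups, together with all changes to a single group. The list has at most $1+Rd^{dg}$ members, so (9) is again $o(1)$. If the team accepts exactly one candidate, and that candidate is a change, it *proposes* the change. A change proposed by at least $\vartheta q/2$ teams is adopted, with conflicts resolved arbitrarily.

Condition on $\xi$ and on the earlier stages. The new teams are independent, and two estimates apply.

- A team makes a false proposal only if it contains at least two wrong groups or fails to decode. This has probability at most $(\vartheta E)^2/2+\epsilon\le10^{-4}$. Except with probability $e^{-\Omega(q)}$, there are at most $10^{-3}q$ false proposals. At most $E/5$ false changes are then adopted.
- Fix a set of $k=\lfloor E/4\rfloor+1$ wrong groups. A team proposes the correct value for one of them with probability at least $0.9k\vartheta\ge0.002$. By the Chernoff and union bounds, every such set receives at least $k\vartheta q/2$ correct proposals, except with probability $2^Ee^{-\Omega(q)}$. At most $E/4$ wrong groups then have too few correct proposals.

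So at most $E/2$ groups are wrong after the stage, except with probability $p^{-\omega(1)}$. None are wrong after the last stage. A union bound over stages, cells and moves shows that the whole schedule succeeds with probability $1-p^{-\omega(1)}$.

**Step 6: Counting tests and operations.** The number of lanes per cell is at most
$$RK+c_2K\big(6c_1\epsilon R+O(\log^2p\,\log R)\big)=RK\big(1+6c_1c_2\epsilon+o(1)\big).$$
This is less than $B$, as Step 1 required. Each lane has at most $T+(d+2)\Lambda=(1+o(1))T$ tests, and $(2G+1)T\le p/(Rg)$. Including the tests of Lemmas 1 and 2, we obtain
$$n\le\frac{1+6c_1c_2\epsilon+o(1)}{(1-\eta)^3}\cdot\frac p{C_p}.$$
The constants $c_1,c_2$ do not depend on $\eta$ or $\epsilon$, so the prefactor can be made arbitrarily close to one.

There are polynomially many seed labelings, moves, lanes and candidates. Each score takes polynomial time by Lemma 3. ∎

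## 4 Conclusion

Whenever $o(p/\log\log p)$ tests suffice, the optimal number of non-adaptive tests for noisy pooled data is $(1+o(1))p/C_p$. Polynomial-time decoding comes arbitrarily close to this number for every such channel.

Three questions remain. The exponent in our running time is large and grows as $\eta\to0$, so a practical decoder would need further ideas. Theorem 1 identifies the threshold for vanishing error probability, and we do not determine which channels admit a strong converse. Finally, when $C_p=O(\log\log p)$, the difficulty of identifying single items can dominate, and (1) no longer gives the full answer.

# Supplementary Material

## A Proofs of Lemmas 1 and 2

### A.1 Information about a single item

Fix $\mathcal P\ne\top$. By (1), some size $m=m(\mathcal P)\le p/2$ has $I_m(\mathcal P)=\Omega(C_p)$. This forces $m\ge\Gamma^3$ for large $p$. Put $k_0=\lfloor m/\Gamma^2\rfloor$.

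Form a pool from a set $F_*$ of $m-k_0$ items and from $k_0$ items $J_1,\dots,J_{k_0}$ drawn without replacement from a set $\mathcal S$. We use two versions.

- **(a)** The set $\mathcal S$ is fixed, with $p/(2\Gamma)\le|\mathcal S|\le p/\Gamma$, and $F_*$ is uniform outside $\mathcal S$.
- **(b)** The set $F_*$ is uniform in $[p]$, and $\mathcal S=[p]\setminus F_*$.

Let $F_k=F_*\cup\{J_{k+1},\dots,J_{k_0}\}$. A *trial* is a pair $(k,F)$ with $F=F_k$, where $k\in[k_0]$ is chosen independently with probability proportional to $1/k$.

Given $\beta$ and a trial, consider the pool consisting of $F$, an item of label $a$ from $\mathcal S\setminus F$, and $k-1$ further uniform items of $\mathcal S\setminus F$. Let $P_a$ be the law of $(N_{\mathcal P},Y)$ for this pool. Call the trial *good* if
$$h^2(P_a,P_b)\ge\frac1{k\log p}$$
for some labels $a,b$ in the same part of $\mathcal P$.

**Lemma 6.** *Given $\beta$, a trial is good with probability at least $1/\log p$. This holds for every $\beta$ in version (b), and for a $1-o(1)$ fraction of $\beta$ in version (a).*

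*Proof.* In (b), the law of $N$ given $\beta$ is exactly hypergeometric.

In (a), condition first on the pool and on $N$, with $\beta$ random. The labels in $\mathcal S$ consist of $k_0$ draws from the pool and $|\mathcal S|-k_0$ draws from its complement. By (F2), they are within $O(1/\Gamma)$ of draws with replacement. The latter have mean divergence $O(k_0/m+|\mathcal S|/p)=O(1/\Gamma)$ from i.i.d. draws from $\pi$. So $(\beta_{\mathcal S},N)$ is within $O(\Gamma^{-1/2})$ of the product of its marginals.

The law of $N$ given $\beta$ depends only on $\beta_{\mathcal S}$. For a $1-o(1)$ fraction of $\beta$, it is therefore within $\log^{-2}p$ of the hypergeometric law. Since $N$ takes $p^{O(1)}$ values, this changes $I(N;Y\mid N_{\mathcal P})$ by $o(1)$.

From now on, fix $\beta$. In (a), we may also assume that the label proportions in $\mathcal S$, and hence in $\mathcal S\setminus F$, are bounded below. In (b), the pool leaves out at least a third of the items of each label, except with probability $e^{-\Omega(p)}$. This exception is negligible below.

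By (F1), $I(N;F_*)=O(\log\Gamma)$. The chain rule gives
$$\sum_{k=1}^{k_0}I(J_k;Y\mid N_{\mathcal P},F_k)=I(N;Y\mid N_{\mathcal P},F_*)\ge I_m(\mathcal P)-O(\log\Gamma)=\Omega(C_p).\tag{10}$$

Let $Z=\beta_{J_k}$ and $\gamma(k,F)=I(Z;Y\mid N_{\mathcal P},F_k=F)$. The item $J_k$ matters only through its label, so (10) gives $\mathbb E[k\gamma]=\Omega(C_p/\log p)$ for a random trial.

Given $N$ and $F$, the law of $Z$ is the empirical distribution of the $k$ draws. Bounding divergence by $\chi^2$ gives $\gamma\le I(Z;N\mid F_k=F)\le d/k$. Since $k\gamma$ is bounded, we have $k\gamma=\Omega(C_p/\log p)$ with probability $\Omega(C_p/\log p)$.

Fix the trial, and let $\bar Z$ be the part containing $Z$. Given $N_{\mathcal P}$, it is independent of $(N,Y)$. Therefore
$$\gamma=I(Z;Y\mid N_{\mathcal P},\bar Z)\le I(Z;N_{\mathcal P},Y\mid\bar Z)=O\Big(\max_{a,b\text{ in one part}}h^2(P_a,P_b)\Big).$$
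For the last step, let $\bar P$ be the mixture of the $P_b$ within a part. The ratio $dP_a/d\bar P$ is bounded, so $D(P_a\|\bar P)\le\chi^2(P_a\|\bar P)=O(h^2(P_a,\bar P))$, and $h^2$ is convex. The lemma follows because $C_p\to\infty$. ∎

### A.2 Proof of Lemma 1

Start with a set $\mathcal S_0$ of $\lfloor p/\Gamma\rfloor$ items. For $i=0,\dots,d-2$ and each $\mathcal P\ne\top$, draw $\lceil\log^2p\rceil$ independent trials of version (a) with $\mathcal S=\mathcal S_i$. For each trial $(k,F)$, perform $\lceil|\mathcal S_i|\log^3p\rceil$ tests, each on $F$ together with a fresh uniform $k$-subset of $\mathcal S_i\setminus F$.

Let $\mathcal S_{i+1}$ be $\mathcal S_i$ with all these sets $F$ removed. This removes $O(p\log^2p/\Gamma^2)$ items, so the seed $\mathcal S_{d-1}$ has the required size. The design is non-adaptive and has $O(p\log^5p/\Gamma)$ tests. By Lemma 6, with probability $1-o(1)$ there is a good trial for every $i$ and $\mathcal P$.

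Suppose that the labels on $\mathcal S_i$ are known at level $\mathcal P\ne\top$. Initially, this holds for the partition with one part. The decoder guesses a good trial, the counts of $F$, and the counts of $\mathcal S_i\setminus F$. There are $p^{O(d)}$ guesses. With the correct guess, it can compute $N_{\mathcal P}$ for each test of the trial. It can also evaluate the likelihood under each $P_a$, which is a mixture over $p^{O(d)}$ count vectors.

Join two labels in the same part if $h(P_a,P_b)<d^{-1}(k\log p)^{-1/2}$. By the triangle inequality, the connected components form a strict refinement $\mathcal Q$ of $\mathcal P$. The decoder also guesses $\mathcal Q$.

With probability $1-o(1)$, every item $j\in\mathcal S_{i+1}$ lies in at least $\frac12k\log^3p$ tests of the trial. Given which tests contain $j$, their observations are i.i.d. with law $P_{\beta_j}$. By the Bhattacharyya bound, maximum likelihood within the known part selects the wrong part of $\mathcal Q$ with probability $e^{-\Omega(\log^2p)}$.

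Thus all labels on $\mathcal S_{i+1}$ become known at level $\mathcal Q$. After at most $d-1$ rounds, the partition is $\top$. Enumerating all guesses gives a list of size $p^{O(d^2)}$. ∎

### A.3 Proof of Lemma 2

For each pair of labels $a\ne b$, let $\mathcal P$ merge only $a$ and $b$. Perform $\lceil p/\Gamma\rceil$ tests on independent uniform pools of size $m=m(\mathcal P)$.

Fix $\beta$ and items $j,j'$ with labels $a,b$. Let $X'$ be a uniform $(m-1)$-set avoiding both items, and put
$$\chi=\mathbb E\,h^2\big(W(\cdot\mid N(X')+e_a),\,W(\cdot\mid N(X')+e_b)\big).$$
By symmetry, $\chi$ does not depend on the choice of $j,j'$.

Take a trial of version (b) in which $F$ leaves out at least a third of each label. Choose $j,j'$ uniformly among the items outside $F$ with labels $a,b$. Couple the pools defining $P_a$ and $P_b$ by exchanging $j$ and $j'$. The pools either coincide or have the form $X'\cup\{j\}$ and $X'\cup\{j'\}$.

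Compare the resulting triple $(j,j',X')$ with one obtained by first choosing $j,j'$ uniformly among all items of their labels, and then choosing $X'$ uniformly. The density of the former with respect to the latter is at most $9$. Joint convexity of $h^2$ and Lemma 6 therefore give
$$\chi=\Omega\Big(\frac1{k_0\log^2p}\Big).$$

Let $\beta'\in\mathcal B(\pi)$ not be a relabeling of $\beta$. Then some items $j,j'$ have $\beta'_j=\beta'_{j'}$ but $\beta_j\ne\beta_{j'}$. Use the tests belonging to these two true labels. Under $\beta'$, the pools $X'\cup\{j\}$ and $X'\cup\{j'\}$ have equal counts.

A uniform pool contains $j$ but not $j'$ with probability $\Omega(m/p)$, and likewise with the items exchanged. By the triangle inequality, the mean squared Hellinger distance between its outcome laws under $\beta$ and $\beta'$ is
$$\Omega\Big(\frac mp\,\chi\Big)=\Omega\Big(\frac{\Gamma^2}{p\log^2p}\Big).$$
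The probability that $\beta'$ has likelihood at least that of $\beta$ is thus $\exp(-\Omega(\Gamma/\log^2p))=p^{-\omega(1)}$. A union bound over the list completes the proof. ∎

## B Proof of Lemma 3

Regard the last time of the frame as carrying the partition with one part and the total $m$, which imposes no constraint. The partitions then change at most $d-1$ times along the frame.

For $0\le i\le\lambda$, $y\subseteq[i]$ and $S\subseteq[\lambda]\setminus[i]$, define the partial transform
$$V^{i,y}_S=\sum_{x\subseteq S}(-1)^{|S\setminus x|}N'_{x\cup y}.$$
At a fixed depth $i$, the arrays for different $y$ are independent. Their entries are integer vectors with coordinates bounded by $p^2$ in absolute value. For $i<\lambda$ and $S\subseteq[\lambda]\setminus[i+1]$,
$$V^{i,y}_S=V^{i+1,y}_S,\qquad V^{i,y}_{S\cup\{i+1\}}=V^{i+1,y\cup\{i+1\}}_S-V^{i+1,y}_S.\tag{11}$$

An index $S$ at depth $i$ corresponds to the $2^i$ consecutive times assigned the sets $S\cup z$ with $z\subseteq[i]$. Call the index *pure* if these times all carry the same partition, and *mixed* otherwise. There are fewer than $d$ mixed indices at each depth.

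The values of $U'$ at these times form an invertible integer transform of $(V^{i,y}_S)_{y\subseteq[i]}$. If $S$ is pure with partition $\mathcal P$, their constraints are therefore equivalent to prescribing $(V^{i,y}_S)_{\mathcal P}$ separately for each $y$. The prescribed values are found by applying the inverse transform to $u$.

For each $(i,y)$, store a table indexed by the values at the mixed indices. Its entry is the probability that $V^{i,y}$ takes those values and satisfies all its pure constraints. Each table has $p^{O(d^2)}$ entries. At depth $\lambda$, the table is read from $P(\cdot\mid Y_y)$, which takes $p^{O(d)}$ likelihood evaluations.

To compute a table at depth $i$, enumerate the pairs of entries in the tables for $(i+1,y)$ and $(i+1,y\cup\{i+1\})$. A pure index at depth $i+1$ corresponds to two pure indices at depth $i$, and their constraints are already enforced. For each mixed index at depth $i+1$, equation (11) gives two values at depth $i$. Check each such value against its constraint if its index is pure, and record it otherwise. If all checks pass, add the product of the two probabilities to the entry indexed by the recorded values.

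At depth zero, all indices are pure, and the single entry is $Q(u;s)$. There are fewer than $2L$ tables, so the total time is $p^{O(d^2)}$. ∎
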